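# Jamming in Fixed-Rate Systems with a Public Codebook: Exact Outage Probability of Finite-State Fast Fading Channels under Average Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-rate transmission over a jammed Gaussian channel when the transmitter and the jammer obey average (long-term) power constraints. The known solutions, due to Hughes and Narayan without fading and to Amariucai and Wei with fast fading, require a codebook that is hidden from the jammer. We remove this assumption. The jammer knows the code, although not the message or the transmitted signal, and the terminals share no randomness. For finitely many fading states, whose sequence is fixed and known to all parties, we determine the smallest asymptotic probability of outage at every rate and every pair of powers. It is the value of a game, independent of the blocklength, in which the jammer pays for noise and forged codewords and the receiver selects one entry of a decoded list. Deterministic codes attain this value, and the converse covers all privately randomized codes. We evaluate the game in closed form at rates of at least one bit and at sufficiently low rates. Without fading, we find an explicit range on which the outage probability is half the jammer-to-transmitter power ratio, decide exactly when the secret-codebook value survives, and determine the required power to within 0.1 dB for every outage target below 1/2.

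**Keywords:** Arbitrarily varying channels, fast fading, $\lambda$-capacity, jamming, deterministic codes, outage probability, power control.

## I. Introduction.

Wireless standards publish their codes. Unless the terminals share a secret, a jammer can send valid codewords as easily as noise. If its power is limited only on average, it can also save power over some frames and overwhelm the transmitter over others. Some frames are then lost at any rate, and the designer needs to know how many.

The answer is known when the codebook is secret. Hughes and Narayan [2] found the optimal error probability of random codes on the Gaussian arbitrarily varying channel under average power constraints, by solving an extension of a game of Bell and Cover [3]. Discrete channels with random codes were considered in [4]. Amariucai and Wei [1] formulated the corresponding outage game for fast fading and found its equilibrium in mixed strategies. Their jammer does not know the codebook, and for that reason sends Gaussian noise.

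For public Gaussian codebooks, the available results concern vanishing error probability, with no pooling of power across frames. Csiszár and Narayan [5] showed that the capacity is zero when the jammer can afford a codeword, and equals the random-code capacity otherwise. This was extended to colored noise [7], fading [8] and list decoding [9], and a key of logarithmic length is known to restore the random-code capacity [6]. Attacks with several forged codewords also govern list decoding of discrete channels [10], [11]. To our knowledge, the problem of [1] and [2] has not been solved for public codebooks, even without fading.

The difficulty is that noise and forgery interact. A forged codeword both misleads the receiver and interferes with the true one. The receiver may be able to decode and cancel it, depending on the noise and the other forgeries. A converse must also exclude structured codes whose forgeries would interfere less than Gaussian codewords do.

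Our model is as follows. There are $G$ equally frequent fading states with power gains $h_1,\dots,h_G>0$, not necessarily distinct. A *frame* contains $n$ channel uses in each state, in an order that is fixed and known to all parties. A *profile* is a vector indexed by the states. Operations and inequalities on profiles are statewise, and $\mathbf E_h$ is the average over the states. For $x,x'\in(\mathbb C^n)^G$ we write
$$\langle x,x'\rangle=\big(x_g^*x'_g/n\big)_{g\le G},\qquad |x|^2=\langle x,x\rangle .$$
The receiver observes $Y=X+S+Z$. Here $X$ is the faded codeword, $S$ is the jamming signal, and $Z$ is white complex Gaussian noise of variance $\sigma^2>0$. The message is uniform over $\lceil e^{nGR}\rceil$ values, with $R>0$ in nats. The constraints are
$$\mathbf E\,\mathbf E_h\big[|X|^2/h\big]\le P,\qquad \mathbf E\,\mathbf E_h|S|^2\le J,$$
with $P,J>0$. The encoder and decoder may randomize privately. The law of $S$ may depend on the code, but $S$ is independent of the message, the noise and the private randomness. Let $P_{out}^{(n)}$ be the infimum over codes of the supremum over jammers of the error probability.

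The results are the following.

- We prove that $P_{out}^{(n)}$ converges to the value of a game that does not involve the blocklength (Theorem 1). This holds for all parameters of the model.
- We evaluate the limit for $R\ge\log 2$ and for all sufficiently small $R$ (Theorem 2).
- For the channel without fading and $R<\log 2$, we give two explicit regions where the limit has a closed form. We also determine the required power to within 0.1 dB for every outage target below $1/2$ (Theorem 3).
- We show by an example that the limit can strictly exceed both the noise bound of [1], [2] and the classical forgery bound.

Theorem 1 is a variational characterization. We do not have a closed form for all parameters, and we do not treat the continuous fading laws allowed in [1].

Section II defines the game and states the coding theorem. Section III treats the channel without fading and gives numerical values. Section IV concludes, and the longer proofs are in the appendices.

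## II. Codebook Available to All Parties. Jamming Game with Average Power Constraints: The Coding Theorem.

### A. Decoding within a Frame

A *list* $A$ is a finite family of entries, each with a received power profile. Let $p(A)$ be the sum of these profiles, and write $A+B$ for the concatenation of two lists. For a noise profile $\nu\ge\sigma^2$, we call $(A,\nu)$ *decodable* if
$$\mathbf E_h\log\Big(1+\frac{p(T)}{\nu}\Big)>|T|R\quad\text{for every nonempty }T\subset A. \tag{1}$$
This is the multiple access condition with all rates equal to $R$. A property of pairs $(A,\nu)$ is *hereditary* if it holds for the empty list and is preserved by deleting entries and by lowering $\nu$. Decodability is hereditary.

**Lemma 1.** *If $(C,\nu)$ and $(B,\nu+p(C))$ are decodable, so is $(B+C,\nu)$. Every decodable list satisfies $|A|R\le\log(1+\mathbf E_hp(A)/\sigma^2)$.*

*Proof.* For $T\subset B+C$,
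$$1+\frac{p(T)}\nu\ \ge\ \Big(1+\frac{p(T\cap C)}{\nu}\Big)\Big(1+\frac{p(T\cap B)}{\nu+p(C)}\Big).$$
Take logarithms and apply (1). The second claim is Jensen's inequality. ∎

The converse rests on the next lemma. A jammer who knows only its forgeries, and a receiver who sees them mixed with the true codeword, can agree on which entries to treat as noise.

Give each entry a positive *mark*, so that distinct sublists have distinct sums of marks. Order sublists by $\mathbf E_hp(\cdot)$, breaking ties by the sum of marks. Fix $\nu$ and a hereditary property. Let $C(A)$ be the least $C\subset A$ for which $(A\setminus C,\nu+p(C))$ has the property.

**Lemma 2.** *Let $C=C(Q)$ and let $0$ be an additional entry. If $((Q\setminus C)+0,\ \nu+p(C))$ has the property, then $C(Q+0)=C$.*

*Proof.* Put $C'=C(Q+0)$. The hypothesis gives $C'\preceq C$. By heredity, $C'\setminus\{0\}$ is a candidate in the definition of $C(Q)$. Hence $C\preceq C'\setminus\{0\}\preceq C'$. ∎

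### B. Power Allocation between Frames

A *strategy* of the legitimate pair has a finite set of *labels*, with a probability distribution $F$. Each label $\ell$ has a power profile $p(\ell)\ge0$ and a *pilot* $u(\ell)\in(\mathbb C^d)^G$, for some $d\ge0$. With $\|u\|^2=(\|u_g\|^2)_g$, the power constraint is
$$\sum_\ell F(\ell)\,\mathbf E_h\Big[\frac{p(\ell)+\|u(\ell)\|^2}{h}\Big]\le P .$$
The strategy also includes a selection rule, described below.

An *attack* is a triple $a=(Q,\nu,v)$. Here $Q$ is a list of labels (the forgeries), $\nu\ge\sigma^2$ is a profile such that $(Q,\nu)$ is decodable, and $v\in(\mathbb C^d)^G$. Its cost is
$$c(a)=\mathbf E_h\big[p(Q)+\nu-\sigma^2+\|v\|^2\big].$$

The true label $\ell$ is drawn from $F$. The *selection rule* is a randomized Borel map. It is shown the list $Q+\ell$ in uniformly random order, together with $\nu$ and $u(\ell)+v$, and it picks one entry. Let $s(a)$ be the probability that $(Q+\ell,\nu)$ is decodable and the true entry is picked. Define
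$$V=\inf_{\text{strategies}}\ \ \sup_{\text{random }a:\ \mathbf E c(a)\le J}\ \mathbf E\,[1-s(a)]. \tag{2}$$
We call the supremum in (2) the *error* of the strategy.

**Theorem 1.** *In the model of Section I, for all $R,P,J,\sigma^2>0$ and all gains $h_1,\dots,h_G>0$,*
$$P_{out}:=\lim_{n\to\infty}P^{(n)}_{out}=V.$$
*The limit is attained by codes with deterministic encoders and decoders.*

Achievability is proved in Appendix A and the converse in Appendix B. The converse also gives an explicit, very large bound on $d$ and on the number of labels needed to approach $V$ within a given accuracy.

The pilots represent energy concentrated in a bounded number of dimensions. Such components carry no rate, but they can add coherently and so change the price of several forgeries. None of our explicit strategies uses them.

We use two simple facts repeatedly. The first is *thinning*. A strategy of power $P+\delta$ becomes admissible if it sends a null label ($p=0$, $u=0$) with probability $\delta/(P+\delta)$. This changes its error by at most $\delta/P$. Likewise, a jammer of power $J+\delta$ becomes admissible by occasionally staying silent, and loses at most $\delta/J$.

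The second fact is that every strategy with error $\varepsilon<1$ has a *supporting line*. That is, there are $\beta\in(0,1]$ and $L>J$ with
$$s(a)\ge\beta\Big(1-\frac{c(a)}L\Big)\ \text{ for all }a,\qquad \beta\Big(1-\frac JL\Big)=1-\varepsilon. \tag{3}$$
Indeed, the least success probability is a convex nonincreasing function of the jammer's budget, and it vanishes for large budgets. Take a supporting line of this function at $J$.

*Remark.* The proof of Theorem 1 also covers a shared secret key with a fixed finite number of values and a distribution of the designer's choice. Each label then carries a key value, and the rule is told the key of the true label. In Appendix A, index the codewords by pairs (key, message). In Appendix B, include the key in the label and run the decoder with the true key.

### C. High and Low Rates

Let $\pi(y)$ be the least value of $\mathbf E_h[p/h]$ over profiles $p\ge0$ such that
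$$\mathbf E_h\log\Big(1+\frac p{\sigma^2+j}\Big)\ge R\quad\text{for all }j\ge0\text{ with }\mathbf E_hj\le y .$$
This is the required-power curve of [1]. Put $\bar\pi(L)=L^{-1}\int_0^L\pi(y)\,dy$. For a positive function $f$, define
$$\Phi_f(P)=1-\sup_{L>J}\ \min\Big\{1,\frac P{f(L)}\Big\}\Big(1-\frac JL\Big).$$
The *secret-codebook value* is $P_{sec}=\Phi_{\bar\pi}(P)$. It is the equilibrium value in [1, Theorem 6], written with $L=2v$. Let $\varphi$ be the piecewise linear function with $\varphi(k)=k/(k+1)$ at the integers $k\ge0$.

**Theorem 2.** *Let $P'=P\max_gh_g$ and $k=\lfloor J/P'\rfloor$. Then $P_{out}\ge\max\{P_{sec},\varphi(J/P')\}$. Moreover:*

*(a) if $R\ge\log2$, then $P_{out}=P_{sec}$;*

*(b) if $R<\frac1G\log\big(1+\frac{GP'}{\sigma^2+2(k+1)GP'}\big)$, then $P_{out}=\varphi(J/P')$.*

*Proof.* The noise bound follows the argument of [1]. The function $\mathbf E_h\log(1+p/(\sigma^2+j))$ is concave in $p$ and convex in $j$. With budgets $\pi(y)$ and $y$, it therefore has a saddle point, whose value is $R$ by minimality of $\pi(y)$. The saddle-point noise defeats every label with $\mathbf E_h[p/h]\le\pi(y)$. So (3) gives
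$$F\{\mathbf E_h[p/h]>\pi(y)\}\ge\beta(1-y/L),\qquad 0\le y\le L.$$
Integrating the quantiles yields $P\ge\beta\bar\pi(L)$, and hence $V\ge P_{sec}$.

The forgery bound is the symmetrization argument of [5], [9]. The jammer sends $\sum_{i=1}^r(X_i-\mathbf EX)$, where the $X_i$ encode independent uniform messages. This costs at most $rP'$. The output is symmetric in $r+1$ messages, so the error is at least $r/(r+1)-o(1)$. Mix $r=k$ and $r=k+1$.

(a) Fix $L$ and a large integer $r$. Use the equiprobable labels $y=L/r,2L/r,\dots,L$ with profiles $(1+1/r)p_y$, where $p_y$ attains $\pi(y)$. The rule picks the largest label. We have $\mathbf E_hp_y>y$, since otherwise $j=p_y$ would hold the rate below $\log2$. An attack of cost $c$ therefore contains only labels below $c$. A true label $y\ge c$ is decodable with all forgeries treated as noise, so by Lemma 1 it succeeds. Thus $s(a)\ge1-c(a)/L$. The power tends to $\bar\pi(L)$ as $r\to\infty$, and thinning gives $V\le P_{sec}$.

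(b) Use one label with all its power in a best state, and select uniformly from the list. An attack of cost $xP'$ has $|Q|\le x$. If $x\le2k+2$, the hypothesis and Lemma 1 make the list decodable, so
$$s(a)=\frac1{|Q|+1}\ge\frac{2k+2-|Q|}{(k+1)(k+2)}\ge\frac{2k+2-x}{(k+1)(k+2)}.$$
The final lower bound is trivial for $x>2k+2$. It is affine in $x$ and equals $1-\varphi(J/P')$ at $x=J/P'$. ∎

## III. Codebook Available to All Parties. Jamming Game without Fading: Explicit Solutions.

Let $G=1$ and $h=1$, which is the complex form of the channel in [2]. Put $\mu=e^R-1$. By Theorem 2 we may assume $\mu<1$. Here $\bar\pi(L)=\mu(\sigma^2+L/2)$, and differentiation shows that the supremum defining $P_{sec}$ is attained only at
$$L^*=\max\Big\{2\Big(\frac P\mu-\sigma^2\Big),\ J+\sqrt{J^2+2J\sigma^2}\Big\}.$$
Define the two thresholds
$$L_1=\frac{\mu\sigma^2}{1-\mu}\Big(1+\sqrt{\tfrac{1+\mu}2}\Big),\qquad L_2=\frac{\mu\sigma^2}{1-\mu}\Big(1+\sqrt{1+\tfrac49\mu(1-\mu)}\Big)>L_1 .$$

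### A. Selection within a Frame

In the proofs we choose the unit of power so that $\mu\sigma^2=1$. A label of power $p=1+\mu y$ is said to have *tolerance* $y$. By (1), it is decodable at noise $\sigma^2+j$ exactly when $y>j$. Two labels with tolerances $y,y'>j$ are jointly decodable exactly when
$$y+y'>1+(2+\mu)j. \tag{4}$$
Two weak codewords can therefore destroy each other, although either would survive alone.

The next proposition is proved in Appendix C. Its selection rule holds a randomized contest between the two strongest entries, with odds that depend on the remaining interference.

**Proposition 1.** *Let $G=1$, $h=1$ and $\mu<1$. Define $f_0(L)=\max\{\mu(\sigma^2+L/2),\,L/2\}$ and*
$$f_1(L)=\begin{cases}\mu(\sigma^2+L/2)+\dfrac{2\mu^3\sigma^4}{9L},&L_1<L<L_2,\\[2mm] f_0(L),&\text{otherwise.}\end{cases}$$
*Then $f_1\le1.023f_0$. For every $L>0$ and all small $\tau>0$, there is a strategy of power $f_1(L)+O(\tau)$ such that $s(a)\ge1-(c(a)+\tau)/L$ for every attack. Consequently $P_{out}\le\Phi_{f_1}(P)$.*

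### B. Power Allocation between Frames

**Theorem 3.** *Let $G=1$, $h=1$ and $R<\log2$.*

*(a) If $J\le P$ and $2P\ge L_2$, then $P_{out}=J/(2P)$.*

*(b) $P_{out}=P_{sec}$ if and only if $L^*\le L_1$.*

*(c) For all $P$ and $J$,*
$$\min\{\tfrac12,\ \Phi_{f_0}(P)\}\le P_{out}\le\Phi_{f_0}(P/1.023).$$

Since $10\log_{10}1.023<0.1$, part (c) gives the required power to within 0.1 dB for every target below $1/2$.

*Proof.* The two branches of $f_0$ cross between $L_1$ and $L_2$. Part (a) therefore follows from Proposition 1 with $L=2P$ and the lower bound of Theorem 2. Taking $L=L^*$ gives sufficiency in (b). The upper bound in (c) follows from $f_1\le1.023f_0$.

For the remaining claims, take a strategy with supporting line (3). Call a label *active* if its tolerance is positive. Let $H(j)=F\{y>j\}$ and $F_+=H(0)$. Pure noise attacks give $H(j)\ge\beta(1-j/L)$. Hence
$$\beta\le F_+,\qquad P\ \ge\ F_++\mu\int_0^\infty H(j)\,dj\ \ge\ F_++\frac{\mu\beta L}2. \tag{5}$$

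Next, draw an active label $\ell'$ from $F$ and attack with $(\{\ell'\},\sigma^2,u(\ell'))$. The mean cost is at most $P/F_+$. Given that the true label is active, the rule's input is symmetric in two independent, identically distributed labels. Let $\chi$ be the probability that their tolerances sum to at most $1$. By (3) and (4),
$$\beta\Big(1-\frac P{F_+L}\Big)\le\frac{F_+(1-\chi)}2. \tag{6}$$

*Necessity in (b).* Take strategies whose errors tend to $P_{sec}$. By (5), $\beta\le\min\{1,P/\bar\pi(L)\}$. Uniqueness of the maximizer forces $L\to L^*$ and $\beta\to\beta^*=P/\bar\pi(L^*)$. All inequalities in (5) then become tight. Thus $F_+\to\beta^*$, and $H$ converges to $\beta^*(1-j/L^*)_+$ in $L^1$. The tolerance of an active label converges in law to the uniform distribution on $[0,L^*]$.

Suppose that $L^*>L_1$. Since $L_1>1$, we get $\chi\to1/(2L^{*2})$, and (6) becomes
$$\tfrac12(1-\mu)L^{*2}-L^*+\tfrac14\le0 .$$
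The larger root of this quadratic is $L_1$, a contradiction.

*The lower bound in (c).* Suppose that the error $\varepsilon$ is below $1/2$, and write $\lambda(x)=\beta(1-x/L)$. By (5), there is $\tilde L>0$ with $f_0(\tilde L)=P/F_+$. We claim that $\lambda(\tilde L/2)\le F_+/2$. If $f_0(\tilde L)=\tilde L/2$, this follows from (6). Otherwise (5) gives $F_+\tilde L\ge\beta L$, and so
$$\lambda(\tilde L/2)\le\beta-\frac{\beta^2}{2F_+}\le \frac{F_+}2.$$
Since $\lambda(J)>1/2$, we have $J<\tilde L/2$. Interpolating with $\lambda(0)\le F_+$ gives
$$1-\varepsilon=\lambda(J)\le F_+(1-J/\tilde L)\le1-\Phi_{f_0}(P).\qquad ∎$$

### C. Some Numerical Results

Take $P=30$ and $J=\sigma^2=10$, the powers used in [1], but without fading. Theorems 2 and 3 give $P_{out}=1/6$ for all $0<R\le0.557$, and $P_{out}=P_{sec}$ for all $R\ge0.563$. At $R=0.1$ the secret-codebook value is about $0.018$, so publishing the code multiplies the outage probability by about nine.

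Now take $\mu=1/2$, $\sigma^2=2$, $P=2$ and $J=1$. Both lower bounds of Theorem 2 equal $1/4$. However, $L^*=4>L_1=2+\sqrt3$. Theorem 3(b), and Proposition 1 with $L=2+\tfrac43\sqrt2$, give
$$0.25<P_{out}<0.258 .$$
Thus the outage probability is not always the larger of the two classical bounds.

## IV. Conclusions

For Gaussian channels with a fixed, known sequence of finitely many fading states, we have determined the asymptotic outage probability of public codes under average power constraints. Up to components of bounded dimension, the jammer can do no better than to add noise and forged codewords, and the legitimate pair can do no better than to use Gaussian codewords of varying power. The receiver decodes the forgeries jointly with the true codeword and then chooses among them.

At rates of at least one bit, the equilibrium value of [1] holds against every jamming signal without any shared secret. At low rates it is replaced by a floor that does not depend on the rate. We do not know whether pilots ever lower the value (2), or whether the value has a closed form outside the regions solved here.

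## Appendix A. Proof of Theorem 1: Achievability

Fix a strategy and $\delta\in(0,1)$. By thinning, assume that its power is strictly below $P$. We may also assume that some label is decodable at noise $\sigma^2$.

Use $n+d+1$ symbols per state: $d$ for the pilot, $n$ for data, and one spare. Powers remain normalized by $n$, so the jammer's budget is $J+o(1)$ and the number of messages is $M=O(e^{nGR})$. Assign labels $\ell_m$ to the messages in proportions tending to $F$. Message $m$ arrives as $(\sqrt n\,u(\ell_m),x_m,0)$, where the $x_m\sim\mathcal{CN}(0,p(\ell_m))$ are drawn independently and then fixed.

Choose constants in the following order.

- $\Gamma=2GJ/\delta$ and $W=\Gamma+\sigma^2+1$.
- $K$ is an integer with $KR>\log(1+(W+1)/\sigma^2)$.
- $\mathcal N$ is the set of profiles with entries in $(\sigma^2+\delta\mathbb Z_{\ge0})\cap[\sigma^2,W+2]$.
- $\gamma>0$ is the least margin in (1) over decodable pairs with at most $K$ labels and $\nu\in\mathcal N$.
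- $p_0$ and $p_1$ are the least positive entry and the largest entry of the profiles $p(\ell)$.
- $I=\lceil2GW/(p_0\delta)\rceil$, and $\tau>0$ satisfies $12K^2(I+1)\tau\le\min\{\delta,\gamma\sigma^2,p_0\}$.

### A. Parses and the Codebook

Let $t\le(I+1)\tau$. A set $B$ of at most $K$ messages is a *$t$-parse* of a vector $y$, with *residual* $r=y-\sum_{b\in B}x_b$, if the following hold.

1. For distinct $b,b'\in B$, we have $|\langle x_b,x_{b'}\rangle|\le t$. For each $b\in B$, we have $|\langle x_b,r\rangle|\le t$ and $\big||x_b|^2-p(\ell_b)\big|\le t$.
2. We have $|r|^2\le W+1$, and $(B,\nu(r))$ is decodable. Here $\nu(r)$ is the least element of $\mathcal N$ that is at least $|r|^2$.

For $T\subset B$ write $x_T=\sum_{b\in T}x_b$. Condition 1 implies
$$\big|\,|r+x_T|^2-|r|^2-p(T)\big|\le3K^2t. \tag{7}$$

The next lemma plays the role of the codebook lemma in [5]. It is proved by counting sequences, as in the moment method of [14].

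**Lemma 3.** *For large $n$ there is a codebook that meets the power constraint and has the following properties for every $w$ with $|w|^2\le W+p_1+1$.*

*(a) All but $M/n$ messages $m$ satisfy $\big||x_m|^2-p(\ell_m)\big|\le\tau$ and $|\langle x_m,w\rangle|\le\tau$, and also $|\langle x_m,x_b\rangle|\le\tau$ for every member $b$ of every $I\tau$-parse of $w+x_m$ that omits $m$.*

*(b) With probability at least $1-1/n$, the noise satisfies $\big||Z|^2-\sigma^2\big|\le\tau$ and $|\langle Z,w\rangle|\le\tau$, and also $|\langle Z,x_b\rangle|\le\tau$ for every member $b$ of every $I\tau$-parse of $w+Z$.*

*Proof.* Given $y$, $B$ and $\nu$, put $r=y-x_B$ and
$$\Lambda_T=\mathbf E_h\Big[\frac{|r+x_T|^2}{\nu+p(T)}-\frac{|r|^2}\nu\Big].$$
For a parse with $\nu=\nu(r)$, inequality (7) and $|r|^2\le\nu$ give $\Lambda_T\ge-\gamma/4$.

Say that $B$ *fits* $y$ if $|B|\le K$, its codewords have power at most $p_1+1$, and for some $\nu\in\mathcal N$ the pair $(B,\nu)$ is decodable and $\Lambda_T\ge-\gamma/2$ for all $T\subset B$. All vectors in a parse have bounded power. So there is a constant $\eta>0$ such that a parse of $y$ fits every $y'$ with $|y-y'|^2\le\eta$.

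Cover the allowed vectors $w$ by a sufficiently fine net of size $e^{O(n)}$. If $m$ violates (a), then at a nearby net point $\tilde w$ it has a *witness* $B$ of one of two kinds:

- $B=\emptyset$, and in some state $\big||x_m|^2-p(\ell_m)\big|>\tau$ or $|\langle x_m,\tilde w\rangle|>\tau/2$;
- $B\not\ni m$ fits $\tilde w+x_m$, and in some state $|\langle x_m,x_b\rangle|>\tau$ for some $b\in B$.

Fix $\tilde w$, $m$, $B$ and $T\subset B$. We claim that, for a constant $c_1>0$ and large $n$,
$$\Pr\{B\text{ is a witness for }m\mid x_i,\ i\notin T\cup\{m\}\}\le M^{-|T|}e^{-c_1n}. \tag{8}$$
For $T=\emptyset$ this is a Gaussian tail bound for $x_m$. For $T\ne\emptyset$, condition on $x_m$ as well. Then $r+x_T$ is fixed, while $x_T\sim\mathcal{CN}(0,p(T))$. For each $\nu\in\mathcal N$ at which $B$ is decodable, a Gaussian integral gives
$$\mathbf E\,e^{nG\Lambda_T}=e^{-nG\,\mathbf E_h\log(1+p(T)/\nu)}\le e^{-nG(|T|R+\gamma)} .$$
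Markov's inequality and a union bound over $\mathcal N$ prove (8).

Now count the sequences $(m_1,B_1),\dots,(m_n,B_n)$ in which $B_i$ is a witness for $m_i$, and $m_i$ occurs in no earlier pair. Expose the codewords in this order. At step $i$, apply (8) with $T$ equal to the new members of $B_i$. There are at most $M$ choices for $m_i$, at most $M^{|T|}$ for a set $T$ of given size, and polynomially many in $n$ for the old members. The expected number of sequences is therefore at most $(Me^{-c_1n/2})^n$.

If more than $M/n$ messages have witnesses, there are at least $(M/n-(K+1)n)^n\ge(M/2n)^n$ such sequences. This has probability at most $(2ne^{-c_1n/2})^n$, which survives a union bound over the net. This proves (a).

For (b), define witnesses with $Z$ in place of $x_m$. Let $\omega$ be the probability, given the codebook, that $Z$ has a witness at $\tilde w$. Repeat the count with independent noise vectors $Z_1,\dots,Z_n$ in place of the $x_{m_i}$. It gives $\mathbf E\,\omega^n\le e^{-c_1n^2/2}$, so $\Pr\{\omega>1/n\}\le(ne^{-c_1n/2})^n$. Take a union bound over the net again.

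The power constraint holds with probability tending to one by the law of large numbers. ∎

We also require that distinct sets of nonzero codewords have distinct sums, which holds almost surely. Ties between residual energies then have probability zero.

### B. The Decoder

The decoder draws $t$ uniformly from $\{\tau,2\tau,\dots,I\tau\}$. It finds the $t$-parse of the received data with the least $\mathbf E_h|r|^2$. It then applies the selection rule to the labels of this parse, to $\nu(r)$, and to the received pilot divided by $\sqrt n$.

Write $S$ and $Z$ for the data parts of the jamming signal and the noise, and put $w=S+Z$. Let $\sqrt n\,v$ be the pilot part of jamming plus noise. Except with probability $\delta+o(1)$, we have $|S|^2\le\Gamma$ and Lemma 3(b) holds at $S$. Then $|w|^2\le|S|^2+\sigma^2+3\tau\le W$, so the empty set is a parse of $w$.

Let $Q$ be the best $t$-parse of $w$, with residual $r$, and put $\nu=\nu(r)$. Lemma 3(b) gives $|r|^2\ge\sigma^2-(2K+3)\tau$. Together with (7), this yields
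$$p(Q)+\nu-\sigma^2\le|S|^2+2\delta. \tag{9}$$
By Lemma 1, $|Q|<K$. Thus $a=(Q,\nu,v)$ is an attack in the game, and it is independent of the message.

The least residual energy of a $t$-parse of $w$ is nonincreasing in $t$ and lies in $[0,W]$. By the choice of $I$, except with probability $\delta$ it falls by less than $p_0/(2G)$ between $t$ and $t+\tau$. Assume this as well.

Apply Lemma 3(a) at $w$, at $r$, and at each $x_q$ with $q\in Q$. All but a fraction $O(1/n)$ of the messages $m$ satisfy these conclusions and lie outside $Q$. Take such an $m$, and suppose that $(Q+\ell_m,\nu)$ is decodable. Then $Q\cup\{m\}$ is a $t$-parse of $w+x_m$ with residual $r$. We show that it is the best one.

If a parse contains $m$, deleting $m$ gives a $t$-parse of $w$ with the same residual. So it cannot be better.

Suppose instead that a parse $B$ omits $m$ and has residual $r'$. Put $r''=r'-x_m=w-x_B$. Lemma 3(a) gives $|\langle x_m,r''\rangle|\le(K+1)\tau$. Hence $|r''|^2\le|r'|^2-p_0/2$ in each state where $p(\ell_m)>0$, and there is at least one such state. In the other states $r''=r'$. Also $|\langle x_b,r''\rangle|\le t+\tau$ for $b\in B$. So $B$ is a $(t+\tau)$-parse of $w$, and
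$$\mathbf E_h|r'|^2\ge\mathbf E_h|r''|^2+\frac{p_0}{2G}>\mathbf E_h|r|^2 .$$

The decoder therefore succeeds with conditional probability at least $s(a)-o(1)$. On the exceptional events, let $a$ be the silent attack $(\emptyset,\sigma^2,0)$. By (9), $\mathbf Ec(a)\le J+2\delta+o(1)$. By thinning, the error of the code exceeds that of the strategy by at most $O(\delta)+o(1)$, uniformly over jammers.

Finally, the decoder takes its randomness from a spare output symbol $Y_0$. As $k\to\infty$, the fractional part of $k\operatorname{Re}Y_0$ tends to the uniform law in total variation, uniformly in the jamming value. Given the message and the jamming signal, it is independent of the other outputs. A large $k$ gives a deterministic decoder. Hence $\limsup P^{(n)}_{out}\le V$. ∎

## Appendix B. Proof of Theorem 1: Converse

Fix $\delta\in(0,1/4)$ and a code with error at most $\varepsilon$ against every admissible jammer. We construct a strategy with error $\varepsilon+O(\delta)+o(1)$. All constants and all $o(1)$ terms are independent of the code, and $o_P(1)$ denotes a term tending to zero in probability.

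By Lemma 1 there is $K$ such that every attack of cost at most $J/\delta$ has $|Q|<K$. Such an attack also has $\nu+p(Q)\le\bar\nu:=\sigma^2+GJ/\delta$. Put $\Gamma=GP\max_gh_g$ and $\tau=\delta/(4K^2)$.

### A. Labels and Pilots

We use a spectral pigeonhole argument, as in the regularity lemma of [13]. In each state, pass to an eigenbasis of $\mathbf E[X_gX_g^*]/n$, with the eigenvalues in decreasing order. The eigenvalues of all states sum to at most $\Gamma$. For given $d\ge1$ write $X=(\sqrt n\,U,X')$, where $U$ comes from the first $d$ coordinates of each state.

When $|X|^2\le\Gamma/\delta$, define a provisional label $(p,u)$ as follows. The profile $p\in\delta\mathbb Z^G$ satisfies
$$|X'|^2+\delta\le p<|X'|^2+2\delta .$$
The pilot $u$ is $U$ with real and imaginary parts rounded toward zero. The grid is so fine that $\mathcal{CN}(U,\delta/d)$ and $\mathcal{CN}(u,\delta/d)$ are within $\delta$ in total variation. The number of provisional labels has a bound $N(d)$ that does not depend on $n$.

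Let $d^+$ be the least integer greater than $d$ with
$$\Big(\frac{N(d)}\delta\Big)^2\frac{\Gamma^2}{d^+}\le\frac{\tau^2\delta}{GK^2}. \tag{10}$$
Iterate $d\mapsto d^+$, starting from $1$. Among the first $\lceil\Gamma/(\tau\delta)\rceil$ intervals $(d,d^+]$, one carries total eigenvalue at most $\tau\delta$. Fix this $d$. It is bounded independently of $n$, and we take $n>d^+$.

Call a codeword *regular* if $|X|^2\le\Gamma/\delta$ and its coordinates in $(d,d^+]$ have power at most $\tau$ in each state. A regular codeword keeps its provisional label if the regular codewords with that label have total probability at least $\delta/N(d)$. All other codewords receive the null label. Let $F$ be the law of the label. By Markov's inequality the null label has probability at most $3\delta$. The power of the strategy is at most $P+2\delta\,\mathbf E_h[1/h]$.

A *sample* with label $\ell$ is a pair (message, codeword) drawn from the code conditionally on that label. Consider two independent samples with non-null labels. In each state, the coordinates in $(d,d^+]$ contribute at most $\tau$ to their inner product. The contribution of the later coordinates has second moment at most the left side of (10), because the squares of the corresponding eigenvalues sum to at most $\Gamma^2/d^+$. Hence
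$$\mathbf E|\langle X_i',X_j'\rangle|\le2\tau. \tag{11}$$
For at most $K$ such samples, let $\mathcal O$ be the event that $|\langle X'_i,X'_j\rangle|\le2\tau$ for all $i\ne j$. Markov's inequality and (10) give $\Pr(\mathcal O)\ge1-\delta$. On $\mathcal O$, every nonempty subfamily $T$ satisfies
$$\Big|\sum_{i\in T}X_i'\Big|^2\le p(T)-\frac\delta2. \tag{12}$$

### B. Informative Families

Let $Z_\nu$ denote Gaussian noise with variance profile $\nu$. For a family $T$ of independent samples, put $Y_T=\sum_{i\in T}X'_i+Z_\nu$. Let $f_T$ be the density of $Y_T$ given only the labels. Define the following function of the samples:
$$D(T,\nu)=\frac1{nG}\,D_{KL}\Big(\mathcal{CN}\big(\textstyle\sum_{i\in T}X_i',\ \nu\big)\ \Big\|\ f_T\Big).$$
Put $\kappa=\delta/\big(4K(\bar\nu+K\Gamma/\delta+2K\delta)\big)$. Call $(A,\nu)$ *informative* if $D(T,\nu)\ge|T|(R-\kappa)$ for all $T\subset A$. By the data processing inequality, this property is hereditary.

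**Lemma 4.** *Let $A=B+0$ consist of at most $K$ independent samples with fixed non-null labels, and let $\sigma^2\le\nu\le\bar\nu$. Let $m_0$ be the message of sample $0$, and let $\hat m$ be computed from $Y_A$ and independent randomness. Outside an event of probability $o(1)$, uniformly in these choices:*

*(a) if $\mathcal O$ holds and $(A,\nu)$ is informative, then $(A,\nu)$ is decodable;*

*(b) if $(B,\nu)$ is informative and $\hat m=m_0$, then $(A,\nu)$ is informative.*

*Proof.* We first concentrate the output density, as in [12]. We have
$$\nabla\log f_T(y)=-\frac2\nu\Big(y-\mathbf E\big[\textstyle\sum_{i\in T}X'_i\ \big|\ Y_T=y\big]\Big).$$
The codewords have bounded power, so this gradient has Euclidean norm $O(\|y\|+\sqrt n)$. By the Gaussian Poincaré inequality, $\log f_T(Y_T)$ has variance $O(n)$ given the samples. Therefore
$$-\frac1{nG}\log f_T(Y_T)=D(T,\nu)+\mathbf E_h\log(\pi e\nu)+o_P(1). \tag{13}$$

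(a) For nonempty $T$, let $q$ be the density of $\mathcal{CN}(0,\nu+p(T)-\delta/2)$. Then
$$\Pr\{f_T(Y_T)<e^{-\sqrt n}q(Y_T)\}\le e^{-\sqrt n}.$$
On $\mathcal O$, (12) gives $|Y_T|^2\le\nu+p(T)-\delta/2+o_P(1)$. Combining these facts with (13),
$$D(T,\nu)\le\mathbf E_h\log\Big(1+\frac{p(T)-\delta/2}\nu\Big)+o_P(1)\le\mathbf E_h\log\Big(1+\frac{p(T)}\nu\Big)-2K\kappa+o_P(1).$$
Since $D(T,\nu)\ge|T|R-K\kappa$, condition (1) follows.

(b) Let $T=T'+0$ with $T'\subset B$. The ratio $\Lambda=f_{T'}(Y_{T'})/f_T(Y_T)$ is the density of the joint law of sample $0$ and $Y_T$ with respect to the product of their marginals. The estimate $\hat m$ is a randomized function of $Y_T$, since the remaining samples are independent. Under the product law it is correct with probability at most $N(d)/(\delta M)$, where $M$ is the number of messages. A change of measure gives
$$\Pr\{\hat m=m_0,\ \Lambda\le Me^{-\sqrt n}\}\le N(d)e^{-\sqrt n}/\delta .$$
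By (13), $(nG)^{-1}\log\Lambda=D(T,\nu)-D(T',\nu)+o_P(1)$. So, outside probability $o(1)$, the event $\hat m=m_0$ implies $D(T,\nu)\ge D(T',\nu)+R-\kappa$. Take a union bound over $T'$. ∎

### C. The Selection Rule

Suppose that the rule is shown a list $A$, a profile $\nu$ and a pilot observation $\tilde u$. If $A$ contains the null label, it acts arbitrarily. Otherwise it draws an independent sample and an independent uniform mark for each entry. It computes $C=C(A)$ as in Lemma 2, for the property of being informative. It then runs the decoder of the given code on
$$\Big(\sqrt n\,(\tilde u+\Xi)+Z_{\sigma^2},\ \ \sum_{i\in A\setminus C}X'_i+Z_{\nu+p(C)}\Big),\qquad\Xi\sim\mathcal{CN}(0,\delta/d).$$
It selects an entry whose sample carries the decoded message, if there is one.

Fix an attack $a=(Q,\nu,v)$ of cost at most $J/\delta$. We turn it into a jamming signal for the real channel. Draw samples and marks for $Q$, compute $C=C(Q)$, and send
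$$S=\Big(\sqrt n\,(v+\Xi),\ \ \sum_{i\in Q\setminus C}X_i'+Z_{\nu+p(C)-\sigma^2}\Big).$$
This signal is independent of the transmitted codeword. By (11), its mean power is at most $c(a)+2\delta$.

Except with probability $3\delta$, the true label $\ell$ is not null. Condition on it, and regard the transmitted message and codeword as sample $0$. Replacing the true $U$ by $u(\ell)$ changes the probability of correct decoding by at most $\delta$. Let $\mathcal E$ be the event of correct decoding after this replacement.

Apply Lemma 4 to $(Q\setminus C')+0$ at noise $\nu+p(C')$, for each of the at most $2^K$ fixed sets $C'\subset Q$. The conclusions then also hold for the random set $C$. By the definition of $C$, the pair $(Q\setminus C,\nu+p(C))$ is informative. Hence on $\mathcal E\cap\mathcal O$, outside probability $o(1)$, the pair
$$\big((Q\setminus C)+0,\ \nu+p(C)\big)$$
is both informative and decodable.

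Lemma 1 now shows that $(Q+\ell,\nu)$ is decodable. Lemma 2 shows that $C(Q+0)=C$. If the rule uses the same samples, marks and noises, it therefore gives the decoder exactly the input that defines $\mathcal E$. The sampled messages are distinct with probability $1-o(1)$, so the rule selects the true entry. We conclude that
$$s(a)\ge\Pr\{\text{the code decodes correctly under }S\}-5\delta-o(1),$$
uniformly in $a$.

A random attack of mean cost at most $J$ exceeds cost $J/\delta$ with probability at most $\delta$. On that event, let the real jammer be silent. Its power is then at most $J+2\delta$. By thinning, the strategy has error at most $\varepsilon+6\delta+2\delta/J+o(1)$. Thinning its power down to $P$ costs a further $O(\delta)$. Letting $n\to\infty$ and then $\delta\to0$ gives $V\le\liminf P_{out}^{(n)}$. ∎

## Appendix C. Proof of Proposition 1

Use the unit $\mu\sigma^2=1$ and put $z_0=1/(1-\mu)$. For $p=1+\mu y$, the three conditions $y\le p$, $y\le z_0$ and $p\le z_0$ are equivalent. The thresholds satisfy
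$$L_1-\tfrac12(1-\mu)L_1^2=\tfrac14,\qquad L_2+\tfrac29\mu=\tfrac12(1-\mu)L_2^2, \tag{14}$$
$$2z_0-0.3<L_1<2z_0<L_2\le2z_0+\tfrac29\mu. \tag{15}$$
The first inequality in (15) holds because $2z_0-L_1=1/(2+\sqrt{2+2\mu})$. For $L_1<L<L_2$,
$$\frac{f_1(L)}{f_0(L)}-1\le\frac{2\mu/9}{L_1(1+\mu L_1/2)}\le\frac{4\mu}{9L_1^2}\le\frac{4\mu(1-\mu)^2}{9(1+2^{-1/2})^2}<0.023 .$$

We first treat the two cases $(b,L)=(0,L_1)$ and $(b,L)=(2/3,L_2)$. The transmitter draws a *rank* $z$ uniformly from $[0,L]$. It uses the tolerance $y(z)=\max\{z,b\}$, that is, the power $p(z)=1+\mu y(z)$. By (14), the mean power is $f_1(L)$.

### A. A Contest between Two Ranks

Fix $0\le j\le z_0$. The ranks with $y(z)\ge j$ form an interval $I_j=[\alpha,L]$, where $\alpha=0$ if $j\le b$ and $\alpha=j$ otherwise. Two ranks in $I_j$ *collide* if $y(z)+y(z')<s_j:=1+(2+\mu)j$. The ranks that collide with $z$ form an initial interval of $I_j$, whose length we call $k(z)$. Let $\mathcal C(E)$ be the area of the colliding pairs in $E\times E$.

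**Lemma 5.** *There is a measurable $\rho_j:I_j^2\to[0,1]$ with $\rho_j(z,z')+\rho_j(z',z)=1$ such that, for almost every $z\in I_j$,*
$$\alpha+k(z)+\int_{\{z'\in I_j\text{ not colliding with }z\}}\rho_j(z,z')\,dz'\le j+p(z). \tag{16}$$

Here $\rho_j(z,z')$ is the probability that $z$ beats $z'$. The left side of (16) is the length of the true ranks lost to a forgery of rank $z$.

*Proof.* We use a continuous form of Hakimi's orientation criterion [15]. The admissible functions $\rho_j$ form a convex, weakly compact subset of $L^2$. By separation, it suffices to satisfy (16) after integration against each fixed nonnegative weight $\psi\in L^2$. The least possible integral term is half the integral of $\min\{\psi(z),\psi(z')\}$ over non-colliding pairs. Decomposing $\psi$ into its level sets, it suffices to show that every measurable $E\subset I_j$ satisfies
$$\tfrac12|E|^2+\tfrac12\big(\mathcal C(I_j)-\mathcal C(I_j\setminus E)\big)\le\int_E(j-\alpha+p(z))\,dz .$$

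For given $|E|$, an initial interval $E=[\alpha,e]$ maximizes the left side and minimizes the right side, because $y$ is nondecreasing. For this interval the left side equals $\int_\alpha^e\max\{z-\alpha,k(z)\}\,dz$. We therefore need
$$\int_\alpha^e\min\{\,j+p(z)-z,\ \ j+p(z)-\alpha-k(z)\,\}\,dz\ge0 .$$
The second term in the minimum is nonnegative. If $k(z)=0$, this follows from $\alpha\le j$. Otherwise $\alpha+k(z)\le s_j-y(z)\le j+p(z)$, since $y(z)\ge j$. The first term is decreasing in $z$. So the integrand changes sign at most once, from nonnegative to negative, and only $e=L$ needs checking. That condition is
$$\int_\alpha^L(j+p(z)-z)\,dz\ge\tfrac12\,\mathcal C(I_j). \tag{17}$$

*Case 1: $b=0$ or $j>2/3$.* Here $\alpha=j$. Put $\theta=1+\mu j$ and $x=(L-j)/\theta$. By (15), $x\le L_1$. The left side of (17) is $\theta^2\big(x-(1-\mu)x^2/2\big)$, while $\mathcal C(I_j)\le\theta^2\min\{x^2,1/2\}$. For $x\le1$, use the bound $x^2$. For $1\le x\le L_1$, concavity and (14) give $x-(1-\mu)x^2/2\ge1/4$.

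*Case 2: $b=2/3$ and $j\le2/3$.* By (14), the left side of (17) is $jL_2$. If $s_j\le4/3$, there are no collisions. Otherwise the colliding pairs lie in a triangle with two corners removed, and $\mathcal C(I_j)\le s_j^2/2-4/9$. By convexity, it suffices to check $s_j^2/2-4/9\le2jL_2$ at the two endpoints. At $j=1/(6+3\mu)$ this reads $L_2\ge2(2+\mu)/3$. At $j=2/3$ it reads $41+28\mu+4\mu^2\le24L_2$. Both follow from $L_2\ge2(1+\mu)$. ∎

### B. The Strategy

Let $\tau\le\mu/2$. Partition $[0,L]$ into cells of length at most $\tau$. Each cell is a label, with probability proportional to its length. Its power is $\tau$ plus the supremum of $p$ over the cell.

The rule draws an independent uniform rank from the cell of each entry. If there are at least two entries, it takes the two highest ranks. Let $j$ be $\nu-\sigma^2$ plus the powers of the other entries, rounded up to a multiple of $\tau$. If $j\le z_0$ and both ranks lie in $I_j$, the rule chooses between them with the probabilities $\rho_j$. In all other cases it chooses the highest rank.

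Consider an attack of cost $c<L$, since otherwise there is nothing to prove. We show that the expected length of the true ranks that lose is at most $c+\tau$. By Lemma 1, every true rank above $c$ gives a decodable list. This settles the case $Q=\emptyset$.

Otherwise, let $z^*$ be the highest forged rank, and compute $j$ from the noise and the other forgeries. Then $j+p(z^*)\le c+\tau$. The rule uses this same $j$ whenever the true rank is among the top two.

Suppose first that $j\le z_0$ and $z^*\in I_j$. Any other forged rank $z$ has $p(z)<j\le z_0$, so $y(z)\le p(z)<j$. It therefore lies below $I_j$, and every true rank in $I_j$ is among the top two. If the true rank does not collide with $z^*$, then (4) and Lemma 1 make the list decodable. Since $z^*$ has a density, Lemma 5 bounds the lost length by $j+p(z^*)\le c+\tau$.

In the remaining cases we claim that $z^*\le c+\tau$. If $y(z^*)<j$, this is immediate. If $j>z_0$, then (15) gives
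$$p(z^*)<L+\tau-z_0\le z_0+\tfrac29\mu+\tau.$$
Hence $z^*\le y(z^*)<z_0+1<j+p(z^*)\le c+\tau$. In these cases the rule chooses the highest rank, so every true rank above $c+\tau$ succeeds.

### C. Other Values of $L$

For $L<L_1$, keep only the ranks $z\le L$ of the first construction, with the same functions $\rho_j$. For $L_1<L<L_2$, do the same with the second construction. The lost length cannot increase, and the mean power is $f_1(L)+O(\tau)$.

For $L>L_2$, extend the second construction by $p(z)=z$ on $(L_2,L]$. These ranks have tolerance at least $z$, because $z>z_0$. Whenever such a rank is present, the rule chooses the highest rank. An attack with $c<L_2$ cannot forge a new rank, so all the new ranks succeed and the previous bound applies to the old ones. An attack with $c\ge L_2$ contains only ranks at most $c$, so all true ranks above $c$ succeed. By (14), the mean power is $L/2+O(\tau)$.

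Thus $s(a)\ge1-(c(a)+\tau)/L$ for every $L$. Thinning and letting $\tau\to0$ give $V\le\Phi_{f_1}(P)$. ∎
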